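# Preference Robust Risk Minimization Requires Exponential Time under Comonotonicity without Law Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Delage and Li showed that the worst case over all convex risk measures that agree with a list of pairwise comparisons can be minimized by a convex program of polynomial size, with or without scale invariance and law invariance. We prove that this cannot be extended to comonotonic additivity when law invariance is not assumed. On a space of $M$ outcomes, deciding whether some comonotonic convex risk measure agrees exactly with the comparisons is EXP-complete. This holds even if the decision maker only reports the certainty equivalents of $O(M^2)$ unit bets, each with $O(\log M)$ digits. For comparisons that are known to be consistent, it is EXP-hard to tell whether the worst-case risk of a unit bet is 0 or 1. Up to polynomial factors, the worst-case deterministic running time of both problems is $2^{\Theta(M)}$, and the lower bound relies on no complexity conjecture. When payoffs are bounded and an inverse polynomial error is tolerated, testing consistency becomes PSPACE-complete. Our proof also shows that it is EXP-complete to decide whether a partially specified set function has a submodular extension.

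## 1 Introduction

An investor can rarely name his risk measure, but he can accept some axioms and compare some random payoffs. Delage and Li (2018) proposed to collect all the risk measures that are compatible with such information and to minimize the largest of them. They treat convex risk measures with two optional axioms, scale invariance and law invariance. In each of the four resulting cases, they obtain a program whose size is polynomial in the number $M$ of outcomes and the number $K$ of comparisons.

One classical axiom is missing from this list. Comonotonic additivity says that two positions that move together offer no diversification. Together with convexity and law invariance, it characterizes spectral risk measures (Kusuoka (2001)), whose preference robust version is studied in Wang and Xu (2020). Without law invariance, it gives the ambiguity averse Choquet model of Schmeidler (1986, 1989), a standard description of a decision maker who does not commit to a probability measure. Wang and Yu (2026) give a recent account of related risk measures.

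A Choquet model has one parameter for each event, and the usual identification methods solve programs with $2^M$ variables unless the model is restricted (see Grabisch et al. (2008)). This does not in itself indicate that the problem is hard. Convex risk measures have infinitely many parameters, and smaller programs are known for some elicitation schemes for Choquet integrals (Benabbou et al. (2017)). We are thus led to ask:

> "Can one efficiently draw the consequences of a list of comparisons when the risk measure is known only to be convex and comonotonic?"

Already for certainty equivalents of bets on events, this amounts to asking whether given values of a set function extend to a monotone submodular function. Topkis (1978) treats submodular extension from a sublattice. For general data, Seshadhri and Vondrák (2014) characterize the absence of an extension by path certificates, and Bhaskar and Kumar (2020a) by square certificates. To our knowledge, the complexity of the problem has remained undetermined. The hardness results that we know for neighbouring problems are at the level of NP or coNP. They concern extension to coverage functions and to subadditive functions (Bhaskar and Kumar (2019, 2020b)), linear inequalities over normal polymatroids (Hannula (2024)), and rationalization by probabilistically sophisticated preferences (arXiv:2612.26473).

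In this work, we answer the question in the negative. Consistency of exact comparisons is complete for deterministic exponential time (EXP), and there is a constant $c>0$ for which no deterministic algorithm decides it in time $2^{cM}$ times a polynomial. The same lower bound holds for distinguishing a worst-case risk of 0 from one of 1. The linear program that lists all events is therefore optimal up to the constant in the exponent.

We also examine two features of the framework of Delage and Li that might have offered a way out. The first is their separation of an offline computation from a small online program. We show that unlimited offline work cannot always produce such a program unless EXP has polynomial-size circuits. The second is their allowance for perception noise. We show that an inverse polynomial tolerance makes the consistency problem PSPACE-complete. Our results imply as well that submodular extension is EXP-complete, and so is the verification of Shannon-type inequalities under linear constraints in the sense of Yeung (1997).

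Section 2 describes the model and gives the exponential upper bound. Section 3 explains how a few certainty equivalents can impose exponentially many linear relations. Section 4 derives the lower bounds, and section 5 concludes. Two proofs are deferred to the appendices.

**Remark 1.1.** Several ingredients are borrowed. Expressing Horn rules by linear inequalities goes back to Dobkin et al. (1979), and replacing universal moves by random ones to Papadimitriou (1985). Making an arbitrary set function submodular by adding a strictly submodular one is standard (see Narasimhan and Bilmes (2005)). Comparing marginal values along paths in the cube is the basis of the certificates of Seshadhri and Vondrák (2014). The new ingredient is Proposition 3.4, which forces prescribed identities between faces of cubes while leaving the values on these faces free.

## 2 Preference Robust Risk Minimization with Comonotonic Measures

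Let $\Omega$ have $M$ elements and identify random payoffs with vectors in $\mathbb R^\Omega$. Let $\mathfrak R$ be the set of convex risk measures, that is, of convex non-increasing functions $\rho$ with $\rho(0)=0$ and $\rho(Z+c)=\rho(Z)-c$. Payoffs $Z_1,Z_2$ are *comonotone* if $(Z_1(\omega)-Z_1(\omega'))(Z_2(\omega)-Z_2(\omega'))\ge0$ for all $\omega,\omega'$. We add one hypothesis on the decision maker's preferences.

- (Comonotonicity) If $Z_1,Z_2,Z_3$ are pairwise comonotone and $Z_1$ is no more risky than $Z_2$, then $Z_1+Z_3$ is no more risky than $Z_2+Z_3$.

Comparing $Z_1$ with its certainty equivalent in both directions shows that this is equivalent to additivity of $\rho$ on comonotone pairs. Denote by $\mathcal R_{Com}$ the set of such members of $\mathfrak R$.

For a set function $f$ and distinct $a,b\notin S$, write $S+a=S\cup\{a\}$ and
$$\Delta_{ab}f(S):=f(S+a)+f(S+b)-f(S)-f(S+a+b).$$
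We call these four sets a *square*. The function $f$ is *submodular* if $\Delta_{ab}f(S)\ge0$ on every square. Equivalently, each marginal value $f(S+a)-f(S)$ is non-increasing in $S$. A *capacity* is a non-decreasing set function $v$ with $v(\emptyset)=0$ and $v(\Omega)=1$.

**Proposition 2.1** (Schmeidler (1986); see Föllmer and Schied (2016), section 4.7). *The members of $\mathcal R_{Com}$ are exactly the functions*
$$\rho_v(Z)=l_M+\sum_{m=1}^{M-1}(l_m-l_{m+1})\,v(\{\omega_1,\dots,\omega_m\}),\tag{1}$$
*where $v$ is a submodular capacity and the outcomes are ordered so that the losses $l_m=-Z(\omega_m)$ are non-increasing. Moreover, $\rho_v(Z)$ is the maximum of $-p^\top Z$ over probability vectors $p$ with $p(S)\le v(S)$ for all $S$.*

Given comparisons $\mathcal E=\{(W_k,Y_k)\}_{k=1}^K$ with rational entries and a tolerance $\varepsilon\ge0$, let
$$\mathcal R(\mathcal E,\varepsilon):=\{\rho\in\mathcal R_{Com}\mid \rho(W_k)\le\rho(Y_k)+\varepsilon\ \ \forall k\},\qquad \varrho_{\mathcal E,\varepsilon}(Z):=\sup_{\rho\in\mathcal R(\mathcal E,\varepsilon)}\rho(Z).$$
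We omit $\varepsilon$ when it is zero, and call $\mathcal E$ *consistent* if $\mathcal R(\mathcal E)\neq\emptyset$. The decision maker's problem is
$$\min_{x\in\mathcal X}\ \varrho_{\mathcal E}(Z(x)).\tag{2}$$

A *unit bet* is a payoff $-\mathbf 1_S$, which loses one unit on the event $S$. Its risk is $v(S)$. A *bet assessment* states that this bet is exactly as risky as a sure loss $b$. It consists of two comparisons and imposes $v(S)=b$.

**Proposition 2.2.** *Consistency can be decided in time $2^{O(M)}$ times a polynomial in the input length. For consistent $\mathcal E$, the same time suffices to evaluate $\varrho_{\mathcal E}(Z)$ for rational $Z$, and to solve (2) when $\mathcal X$ is a rational polytope and $Z(x)$ is a rational affine map.*

*Proof.* By (1), each comparison is a linear inequality in $v$. Hence $\varrho_{\mathcal E}(Z)$ is the maximum of $-p^\top Z$ over a polytope in $(p,v)$ described by $2^{O(M)}+K$ inequalities. Dualizing this maximum turns (2) into a linear program of comparable size. □

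**Remark 2.3.** Consistency and evaluation take polynomial time in three neighbouring models. Without comonotonicity, this is the result of Delage and Li (2018). Without convexity, $v$ is any capacity. Only the $O((K+1)M)$ events that occur in (1) for the given payoffs then matter, because values that are monotone on these events, $\emptyset$ and $\Omega$ extend to a capacity. For law invariant measures on distributions, $v$ is a concave function of probability, and one only needs its values at the $O((K+1)M)$ probabilities that occur.

## 3 Encoding Computations in Bet Assessments

We use $[P,P']$ for the family of sets $S$ with $P\subseteq S\subseteq P'$.

### 3.1 Two properties of submodular functions

The first property lets four assessments control exponentially many events.

**Lemma 3.1.** *Let $f$ be submodular, $P\subseteq P'$ and $a\notin P'$. Let $f^0$ be a set function for which $f^0(S+a)-f^0(S)$ is constant on $[P,P']$, and put $h=f-f^0$. If $|h|\le\varepsilon$ at $P$, $P+a$, $P'$ and $P'+a$, then $|h(S+a)-h(S)|\le2\varepsilon$ for all $S\in[P,P']$.*

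*Proof.* On $[P,P']$, the function $h(S+a)-h(S)$ is non-increasing. At both ends its absolute value is at most $2\varepsilon$. □

The second property will ensure that our assessments have no unintended consequences.

**Lemma 3.2.** *Let $\mathcal N$ and $\mathcal H$ be families of subsets of a finite set $U$. Let $\mathcal F$ consist of the sets that contain no member of $\mathcal N$ and meet every member of $\mathcal H$. Suppose that $f:2^U\to[-B,B]$ has $\Delta_{ab}f(S)\ge0$ on every square whose four sets are in $\mathcal F$. Define*
$$\pi(S):=|S|^2\cdot\#\{T\in\mathcal N\mid T\subseteq S\}+|U\setminus S|^2\cdot\#\{T\in\mathcal H\mid T\cap S=\emptyset\}.$$
*Then $f-4B\pi$ is submodular on $2^U$ and agrees with $f$ on $\mathcal F$.*

*Proof.* Clearly $\pi=0$ on $\mathcal F$. Fix a square and put $s=|S|$. A set $T\in\mathcal N$ contributes zero to $-\Delta_{ab}\pi(S)$ unless $T\subseteq S+a+b$. In that case it contributes $2$, $2s+3$ or $(s+2)^2$, according to whether $|T\setminus S|$ is 0, 1 or 2. By complementation, a set $T\in\mathcal H$ contributes at least 2 if $T\cap S=\emptyset$, and zero otherwise.

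If one of the four sets is outside $\mathcal F$, then $S+a+b$ contains a member of $\mathcal N$ or $S$ misses a member of $\mathcal H$. Thus $-\Delta_{ab}\pi(S)\ge2$, while $\Delta_{ab}f(S)\ge-4B$. The remaining squares are covered by the assumption. □

### 3.2 Face systems

For $n\ge1$, let $V$ be the disjoint union of $[n]=\{1,\dots,n\}$, a set $G$ of four *guards*, and two further elements $y,y'$. For $i\in[n]$, put $V_i:=V\setminus\{i,y,y'\}$.

**Definition 3.3.** *A face system has a finite non-empty set $Q$ of nodes, some of which are called gates, and a list of $J$ identities. Its unknowns are functions $h_q:2^V\to\mathbb R$ for $q\in Q$. An identity $(i;q,A;q',A')$, where $q\ne q'$ and $A,A'\subseteq\{i,y,y'\}$, requires*
$$h_q(A\cup X)=h_{q'}(A'\cup X)\qquad\forall X\subseteq V_i.\tag{3}$$
*A gate $q$ requires*
$$h_q(X)+h_q(X+y+y')\le h_q(X+y)+h_q(X+y')\qquad\forall X\subseteq V\setminus\{y,y'\}.\tag{4}$$
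*A solution is admissible if its values are in $[0,1]$ and $h_q(X)=0$ whenever $|X\cap G|\ne2$. The size of the system is $\sigma:=n+|Q|+J$.*

A face system has a short description but exponentially many unknowns and constraints. The following proposition reproduces it with polynomially many assessments.

**Proposition 3.4.** *From a face system one can construct, in polynomial time, a set $U$ with $n\le|U|=O(\sigma)$, a positive integer $D\le\sigma^{O(1)}$, and a list $\mathcal P$ of $O(Jn)$ subsets of $U$. There are also events $S(q,X)\subseteq U$, for $q\in Q$ and $X\subseteq V$, and a submodular capacity $v^0$ on $U$ whose values are multiples of $1/D$. Each event and each value is computable in polynomial time, and the following hold.*

*(a) For every admissible solution $h$, there is a submodular capacity $v^h$ on $U$ that agrees with $v^0$ on $\mathcal P$ and satisfies*
$$v^h(S(q,X))=v^0(S(q,X))+h_q(X)/D\qquad\forall q,X.$$

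*(b) Let $v$ be any submodular function on $2^U$ with $|v-v^0|\le\varepsilon/D$ on $\mathcal P$. Then the functions $h_q(X):=D\,(v-v^0)(S(q,X))$ satisfy (4) at every gate, and satisfy every identity (3) up to an error of $30n\varepsilon$.*

The proof is in appendix A. Each node receives its own copy of the cube $2^V$ inside $2^U$. On this copy, $h_q$ is added to a concave quadratic that makes all square inequalities automatic, except those in (4). For each identity, the two faces are joined by a path of further cubes, along which Lemma 3.1 carries the values of $h$. Lemma 3.2 fills in the rest of $2^U$. The guards ensure that the assessed values do not depend on $h$, so that they can be computed without solving the system.

### 3.3 Alternating programs

A *program on $n$ bits* has a finite set of *modes*, including an accepting mode $z$, and a list of *rules*. A *configuration* is a pair $(q,X)$ of a mode and a set $X\subseteq[n]$. A rule specifies a bit $i$, modes $q\ne z$, $q_1$, $q_2$, and sets $A,A_1,A_2\subseteq\{i\}$. For each $X\subseteq[n]\setminus\{i\}$, it has an instance with
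$$\text{conclusion }\ \gamma=(q,A\cup X),\qquad\text{premises }\ \gamma_1=(q_1,A_1\cup X),\quad\gamma_2=(q_2,A_2\cup X).$$
The configurations in mode $z$ are *accepted at depth 0*. A configuration is accepted at depth $t+1$ if it is accepted at depth $t$, or if it is the conclusion of an instance whose two premises are. It is *accepted* if it is accepted at some depth.

A fixed alternating Turing machine, with binary branching and one binary tape of length $n$ that initially holds the encoded input, is such a program with $O(n)$ modes and rules. A mode records the state and the head position, and all accepting states are merged into $z$. A universal step gives one rule. An existential step gives one rule for each successor, which is used as both premises. The program depends only on the machine and on $n$. The input determines the initial configuration $\gamma_0=(q_0,X_0)$.

We use the following known facts, in which $\ell$ is the input length.

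- **(F1)** If $s(\ell)\ge\ell$ is a polynomial, every language decidable in deterministic time $2^{O(s(\ell))}$ is accepted by an alternating machine in space $O(s(\ell))$ (Chandra et al. (1981)).
- **(F2)** Some language is decidable in time $2^{O(\ell)}$ but not in time $O(2^\ell)$ on deterministic Turing machines (Hartmanis and Stearns (1965)).
- **(F3)** Every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$ (Shamir (1992); see Arora and Barak (2009), chapter 8). In other words, there is a polynomial-time machine with existential steps and fair coin flips whose largest acceptance probability is 1 on members and at most $1/2$ on non-members.

We associate two face systems with a program. In both, the nodes are the modes, an auxiliary node $z'$, and one gate $r$ for each rule. For every $i\in[n]$, we include the identities
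$$h_z(X)=h_{z'}(X),\qquad h_z(X+i)=h_{z'}(X)\qquad(X\subseteq V_i).\tag{5}$$
For every rule $r$, in the notation above, we include
$$h_r(X)=h_q(A\cup X),\quad h_r(X+y)=h_{q_1}(A_1\cup X),\quad h_r(X+y')=h_{q_2}(A_2\cup X)\qquad(X\subseteq V_i).$$
The *sum system* also includes $h_r(X+y+y')=h_z(X)$. The *average system* includes $h_r(X+y+y')=h_q(A\cup X)$ instead. For a fixed machine, both systems have size $O(n)$.

Apply Proposition 3.4 to either system. Fix a set $\Gamma$ of two guards and write $S_\gamma:=S(q,X\cup\Gamma)$ for $\gamma=(q,X)$. Let $\mathcal E_0$ consist of the bet assessments
$$v(S)=v^0(S)\qquad\text{for all }S\in\mathcal P\cup\{S_{(z,\emptyset)}\}.$$

**Lemma 3.5.** *Let $s$ be a function from configurations to $[0,1]$ that vanishes in mode $z$. Suppose that every rule instance satisfies $s(\gamma)\le s(\gamma_1)+s(\gamma_2)$ in the case of the sum system, or $2s(\gamma)\le s(\gamma_1)+s(\gamma_2)$ in the case of the average system. Then some submodular capacity $v$ on $U$ satisfies $\mathcal E_0$ and has $v(S_\gamma)=v^0(S_\gamma)+s(\gamma)/D$ for all $\gamma$.*

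*Proof.* For a mode $q$, let $h_q(X)=s(q,X\cap[n])$ if $|X\cap G|=2$, and $h_q(X)=0$ otherwise. Let $h_{z'}=0$. Define each $h_r$ by its four identities, and let it be independent of the bit $i$ of the rule. The assumption on $s$ gives (4), so $h$ is admissible. Apply Proposition 3.4(a). The assessment of $S_{(z,\emptyset)}$ holds because $h_z=0$. □

**Lemma 3.6.** *Let $v$ be submodular on $2^U$, and put $s(\gamma):=D\,(v-v^0)(S_\gamma)$.*

*(a) For the sum system, if $v$ satisfies $\mathcal E_0$, then $s(\gamma)\le0$ for every accepted $\gamma$.*

*(b) For the average system, if $v$ satisfies $\mathcal E_0$ within $\varepsilon/D$, then $s(\gamma)\le\varepsilon+60n(n+t)\varepsilon$ for every $\gamma$ accepted at depth $t$.*

*Proof.* Use Proposition 3.4(b) with $\eta:=30n\varepsilon$, taking $\varepsilon=0$ in case (a). By (5), changing one bit changes $s(z,X)$ by at most $2\eta$. Since $|s(z,\emptyset)|\le\varepsilon$, we get $|s(z,X)|\le\varepsilon+2n\eta$ for all $X$.

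In case (a), $s$ thus vanishes in mode $z$, and (4) gives $s(\gamma)\le s(\gamma_1)+s(\gamma_2)$ for every rule instance. In case (b), (4) gives $2s(\gamma)\le s(\gamma_1)+s(\gamma_2)+4\eta$. Both claims follow by induction on the depth. □

## 4 The Complexity of Preference Robust Comonotonic Risk Measures

Hardness refers to polynomial-time many-one reductions. Since EXP and PSPACE are closed under complement, a reduction may exchange the two answers.

### 4.1 The case of exact comparisons

We can now prove our main result.

**Proposition 4.1.**

*(a) Deciding whether $\mathcal R(\mathcal E)\ne\emptyset$ is EXP-complete. It remains so when $\mathcal E$ consists of $O(M^2)$ bet assessments whose values have a common denominator $M^{O(1)}$.*

*(b) Given a consistent $\mathcal E$ and an outcome $\omega^*$, it is EXP-hard to distinguish $\varrho_{\mathcal E}(-\mathbf 1_{\{\omega^*\}})=0$ from $\varrho_{\mathcal E}(-\mathbf 1_{\{\omega^*\}})=1$. It remains so when $\mathcal E$ consists of assessments as in (a) and one comparison of two-valued payoffs in $[-1,1]$.*

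*(c) There is a constant $c>0$ such that no deterministic Turing machine solves either problem in time $2^{cM}$ times a polynomial in the input length.*

*Proof.* Membership in EXP follows from Proposition 2.2. For hardness, take a language in EXP and an input. Form the program given by (F1), its sum system, and the event $T:=S_{\gamma_0}$. Then $|U|=\Theta(n)$ and $\mathcal E_0$ has $O(n^2)$ assessments. We have the following alternative.

- If $\gamma_0$ is accepted, then by Lemma 3.6(a) every submodular $v$ that satisfies $\mathcal E_0$ has $v(T)\le v^0(T)$.
- If $\gamma_0$ is not accepted, let $s$ be 0 on accepted configurations and $1/2$ on the others. A conclusion that is not accepted has a premise that is not accepted, so Lemma 3.5 applies. It gives a submodular capacity $v^1$ that satisfies $\mathcal E_0$ and has $v^1(T)=v^0(T)+1/(2D)$.

For (a), take $\Omega=U$ and add to $\mathcal E_0$ the assessment
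$$v(T)=v^0(T)+\frac1{2D}.\tag{6}$$
The resulting list is consistent exactly when $\gamma_0$ is not accepted.

For (b), take $\Omega=U\cup\{\omega^*\}$ with a new outcome $\omega^*$. Add to $\mathcal E_0$ the statement that $-\frac1{2D}\mathbf 1_{\{\omega^*\}}$ is no more risky than $v^0(T)-\mathbf 1_T$. This reads
$$\frac{v(\{\omega^*\})}{2D}\le v(T)-v^0(T).\tag{7}$$
The list is always consistent, as the capacity $v(S)=v^0(S\cap U)$ shows. If $\gamma_0$ is accepted, the first case of the alternative applies to the restriction of $v$ to $2^U$, and (7) forces $v(\{\omega^*\})=0$.

Otherwise, let $v(S)=v^1(S)$ for $S\subseteq U$, and $v(S)=1$ when $\omega^*\in S$. This is a capacity. It is submodular on the sets that contain $\omega^*$ and on those that do not, and $\Delta_{\omega^*b}v(S)=v^1(S+b)-v^1(S)\ge0$. It satisfies $\mathcal E_0$ and (7), and it has $v(\{\omega^*\})=1$.

For (c), apply these reductions to the language in (F2). By (F1) we have $n=O(\ell)$, so $M\le C\ell$ for a constant $C$. An algorithm with $c=1/(2C)$ would decide the language in time $2^{\ell/2}\ell^{O(1)}$, a contradiction. □

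**Example 4.1.** In an instance from part (b), let an investor divide one unit of wealth between two assets. The first pays 1, except in $\omega^*$ where it pays 0. The second pays $1/2$ for sure. If $x\in[0,1]$ is the share of the first asset, the objective of (2) is $-(1+x)/2$ in one case and $-(1-x)/2$ in the other. The portfolio $x=1/2$, which ignores the comparisons, is within $1/4$ of the optimum in both cases. A portfolio whose optimality gap is less than $1/4$ reveals which case holds. Finding one therefore requires exponential time.

The reduction also settles two questions that are stated purely in terms of set functions. A *polymatroid* is a non-decreasing submodular function that vanishes at $\emptyset$. Linear forms in its values are given by listing their non-zero rational coefficients.

**Corollary 4.2.** *The following problems are EXP-complete.*

*(a) Given sets $S_k\subseteq U$ and integers $b_k$, decide whether some submodular $f$ on $2^U$ has $f(S_k)=b_k$ for all $k$. This holds with or without the requirement that $f$ be monotone, and even if the integers are written in unary.*

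*(b) Decide whether a given homogeneous linear inequality holds for all polymatroids that satisfy given homogeneous linear equations.*

*Proof.* Both problems are linear programs of exponential size. For (a), multiply the values in $\mathcal E_0$ and (6) by $2D$. If $\gamma_0$ is accepted, there is no submodular extension. Otherwise $2Dv^1$ is a monotone one.

For (b), impose $f(S)=v^0(S)f(U)$ for the events assessed in $\mathcal E_0$, and ask whether $f(T)\le v^0(T)f(U)$. If $f(U)=0$, then $f=0$. Otherwise, apply the alternative above to $f/f(U)$. □

### 4.2 The case of unlimited offline computation

Delage and Li process the comparisons once. They then obtain a linear program of polynomial size that evaluates the worst-case risk of any later payoff. One might accept an exponential offline step if it gave a similar program here.

**Proposition 4.3.** *Suppose that, for every consistent list $\mathcal E$ of bet assessments with encoding length $\ell$, there is a Boolean circuit of size $\ell^{O(1)}$ that decides whether $\varrho_{\mathcal E}(-\mathbf 1_S)\le b$, given an event $S$ and a rational $b$ with at most $\ell$ bits. Then every language in EXP has circuits of polynomial size.*

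*Proof.* In the proof of Proposition 4.1, the list $\mathcal E_0$ depends only on the language and the input length. It is satisfied by $v^0$. The input is accepted exactly when $\varrho_{\mathcal E_0}(-\mathbf 1_T)\le v^0(T)$. Both $T$ and $v^0(T)$ are computable from the input in polynomial time, and $v^0(T)$ has $O(\log n)$ bits. □

A linear program of polynomial encoding length for $\varrho_{\mathcal E}$ would yield such a circuit, however long the program took to find.

### 4.3 The case of noisy comparisons

In the sum system an error can double at each step, so one may suspect that hardness comes only from taking the answers literally. Delage and Li propose to handle imperfect answers by finding the least uniform tolerance that makes them consistent. We show that, in our model, it is hard even to tell a least tolerance of zero from an inverse polynomial one.

**Proposition 4.4.** *Let all payoffs in $\mathcal E$ lie in $[-1,1]$, and let $N$ be a positive integer written in unary.*

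*(a) The promise problem of distinguishing $\mathcal R(\mathcal E)\ne\emptyset$ from $\mathcal R(\mathcal E,1/N)=\emptyset$ is PSPACE-complete. It remains so when $\mathcal E$ consists of bet assessments.*

*(b) For consistent $\mathcal E$, it is PSPACE-hard to distinguish $\varrho_{\mathcal E}(-\mathbf 1_{\{\omega^*\}})=1$ from $\varrho_{\mathcal E,1/N}(-\mathbf 1_{\{\omega^*\}})\le1/4$.*

*Proof.* A polynomial-space algorithm for (a) is given in appendix B. For hardness, take a language in PSPACE and its machine from (F3), with polynomial running time $\tau$. Form its program by treating coin flips as universal steps, and use the average system. Put $T:=S_{\gamma_0}$,
$$\varepsilon:=\frac1{500\,n(n+\tau)},\qquad N:=D/\varepsilon.$$

If the input is in the language, then $\gamma_0$ is accepted at depth $\tau$. By Lemma 3.6(b), every submodular $v$ that satisfies $\mathcal E_0$ within $1/N$ has
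$$D\,(v(T)-v^0(T))+\varepsilon\le62\,n(n+\tau)\varepsilon<1/8.$$
Thus (6) cannot hold within $1/N$. If (7) holds within $1/N$, then $v(\{\omega^*\})\le1/4$.

Suppose now that the input is not in the language. Let $s_0$ be 0 in mode $z$ and 1 elsewhere. Let $s_{t+1}(\gamma)$ be the minimum of $(s_t(\gamma_1)+s_t(\gamma_2))/2$ over the rule instances with conclusion $\gamma$, or $s_0(\gamma)$ if there are none. Then $s_t(\gamma)$ is the least probability of failing to accept within $t$ steps from $\gamma$. The sequence decreases to a limit $s$ with $2s(\gamma)\le s(\gamma_1)+s(\gamma_2)$ for all instances, and $s(\gamma_0)\ge1/2$.

Scale $s$ down so that $s(\gamma_0)=1/2$. Lemma 3.5 gives a submodular capacity that satisfies $\mathcal E_0$ and (6) exactly. This proves hardness in (a). Part (b) follows by adding $\omega^*$ and using (7) in place of (6), as in Proposition 4.1(b). □

## 5 Conclusion

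We have identified a limit of the tractability results of Delage and Li. Consistency and worst-case risk are easy to compute under convexity alone, under comonotonicity alone, and under both together with law invariance. Under both without law invariance, they take deterministic time $2^{\Theta(M)}$ in the worst case, up to polynomial factors. An adviser whose client accepts comonotonicity can still use the coherent model of Delage and Li as a conservative bound. Proposition 4.1(b) shows, however, that no polynomial-time method can always come within less than $1/2$ of the worst-case risk of a unit bet.

Our questionnaires are built to simulate machines, and the results say nothing about typical ones. They also use a number of comparisons that grows with $M$, and a tolerance that is zero or shrinks polynomially relative to the stakes. We leave open the complexity for a fixed number of comparisons, and for a fixed tolerance relative to the stakes.

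## References

Arora, S., B. Barak. 2009. *Computational Complexity: A Modern Approach*. Cambridge University Press.

Arora, S., E. Hazan, S. Kale. 2012. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing* **8** 121–164.

arXiv:2612.26473. 2026. Revealed preference and probabilistic sophistication on general state spaces: A cumulative dominance approach. Preprint.

Benabbou, N., P. Perny, P. Viappiani. 2017. Incremental elicitation of Choquet capacities for multicriteria choice, ranking and sorting problems. *Artificial Intelligence* **246** 152–180.

Bhaskar, U., G. Kumar. 2019. The complexity of partial function extension for coverage functions. *Proceedings of APPROX/RANDOM*.

Bhaskar, U., G. Kumar. 2020a. A non-extendibility certificate for submodularity and applications. *Proceedings of COCOON*.

Bhaskar, U., G. Kumar. 2020b. Partial function extension with applications to learning and property testing. *Proceedings of ISAAC*.

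Chandra, A. K., D. C. Kozen, L. J. Stockmeyer. 1981. Alternation. *Journal of the ACM* **28**(1) 114–133.

Delage, E., J. Y. Li. 2018. Minimizing risk exposure when the choice of a risk measure is ambiguous. *Management Science* **64**(1) 327–344. We refer to the manuscript of January 30, 2015.

Dobkin, D., R. J. Lipton, S. Reiss. 1979. Linear programming is log-space hard for P. *Information Processing Letters* **8**(2) 96–97.

Föllmer, H., A. Schied. 2016. *Stochastic Finance: An Introduction in Discrete Time*. 4th ed. De Gruyter.

Grabisch, M., I. Kojadinovic, P. Meyer. 2008. A review of methods for capacity identification in Choquet integral based multi-attribute utility theory. *European Journal of Operational Research* **186**(2) 766–785.

Hannula, M. 2024. Information inequality problem over set functions. *Proceedings of ICDT*.

Hartmanis, J., R. E. Stearns. 1965. On the computational complexity of algorithms. *Transactions of the American Mathematical Society* **117** 285–306.

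Kusuoka, S. 2001. On law invariant coherent risk measures. *Advances in Mathematical Economics* **3** 83–95.

Narasimhan, M., J. Bilmes. 2005. A submodular-supermodular procedure with applications to discriminative structure learning. *Proceedings of UAI*.

Papadimitriou, C. H. 1985. Games against nature. *Journal of Computer and System Sciences* **31**(2) 288–301.

Schmeidler, D. 1986. Integral representation without additivity. *Proceedings of the American Mathematical Society* **97**(2) 255–261.

Schmeidler, D. 1989. Subjective probability and expected utility without additivity. *Econometrica* **57**(3) 571–587.

Seshadhri, C., J. Vondrák. 2014. Is submodularity testable? *Algorithmica* **69**(1) 1–25.

Shamir, A. 1992. IP = PSPACE. *Journal of the ACM* **39**(4) 869–877.

Topkis, D. M. 1978. Minimizing a submodular function on a lattice. *Operations Research* **26**(2) 305–321.

Wang, R., J. Yu. 2026. Submodular risk measures. arXiv:2603.01232.

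Wang, W., H. Xu. 2020. Robust spectral risk optimization when information on risk spectrum is incomplete. *SIAM Journal on Optimization* **30**(4) 3198–3229.

Yeung, R. W. 1997. A framework for linear information inequalities. *IEEE Transactions on Information Theory* **43**(6) 1924–1934.

## A Proof of Proposition 3.4

Put $d:=|V_i|=n+3$. Orient every identity $\iota=(i;q,A;q',A')$ so that $|A|\le|A'|$.

**The outcome space.** Let $U$ be the disjoint union of $V$, a set of *rows*, and a set of *columns*. The rows are a symbol $0$ and the identities. The columns are the nodes and $d-1$ symbols $\kappa_1,\dots,\kappa_{d-1}$. Thus $n\le|U|=O(\sigma)$. We call rows and columns *control elements*.

Each node $q$ has a *cell* $\langle q\rangle:=\{0,q\}$, and we set $S(q,X):=\langle q\rangle\cup X$. Each identity $\iota=(i;q,A;q',A')$ has its own cells
$$c_0:=\{\iota,q\},\qquad c_t:=\{\iota,\kappa_t\}\quad(0<t<d),\qquad c_d:=\{\iota,q'\},$$
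and its own *connectors*
$$e_0:=\langle q\rangle\cup c_0,\qquad e_t:=c_{t-1}\cup c_t\quad(1\le t\le d),\qquad e_{d+1}:=c_d\cup\langle q'\rangle.$$
All these sets are distinct because $q\ne q'$. A connector has three elements. It contains exactly two row–column pairs, namely the two cells that define it.

Give each cell a *floor* and each connector a *ceiling*, both subsets of $V$. The floors of $c_0$ and $c_d$ are $A$ and $A'$, and all other floors are empty. The ceilings of $e_0$ and $e_{d+1}$ are $A\cup V_i$ and $A'\cup V_i$, and all other ceilings are $V$. Define
$$\mathcal F:=\{c\cup X\mid c\text{ a cell},\ \mathrm{floor}(c)\subseteq X\subseteq V\}\ \cup\ \{e\cup X\mid e\text{ a connector},\ X\subseteq\mathrm{ceiling}(e)\}.$$

This family has the form required by Lemma 3.2. Let $\mathcal N$ consist of:

- all sets of four control elements;
- all sets of three control elements that are not connectors;
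- all row–column pairs that are not cells;
- the sets $e+j$, for a connector $e$ and $j\in V\setminus\mathrm{ceiling}(e)$.

Let $\mathcal H$ consist of:

- the set of all rows and the set of all columns;
- for each cell $c$ and each $j\in\mathrm{floor}(c)$, the set formed by $j$ and all control elements outside $c$.

Suppose that a set contains no member of $\mathcal N$ and meets all members of $\mathcal H$. Its control part has a row, a column and at most three elements, so it is a cell or a connector. The last items of the two lists then impose the ceiling and the floor. Conversely, members of $\mathcal F$ satisfy all these conditions. For the last item of $\mathcal H$, note that a connector, or a cell other than $c$, has an element outside $c$. The total number $m:=|\mathcal N|+|\mathcal H|$ is $O(|U|^4)$.

**The set function of an admissible solution.** Let $h$ be admissible. Put
$$g_q(X):=-|X|^2+2\cdot\mathbf 1[q\text{ is a gate and }y,y'\in X]+h_q(X).$$
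Each $g_q$ is submodular. Indeed, if $q$ is a gate, then $\Delta_{yy'}g_q=\Delta_{yy'}h_q\ge0$ by (4). In every other case, $\Delta_{ab}g_q=2+\Delta_{ab}h_q\ge0$ because $0\le h_q\le1$.

For an identity $\iota$ as above, write $V_i=\{j_1,\dots,j_d\}$ and $\lambda:=2(|A'|-|A|)\in[0,6]$. Define the submodular functions
$$u_t(X):=g_q\big(A\cup(X\cap V_i)\big)-\lambda\,|X\cap\{j_1,\dots,j_t\}|\qquad(0\le t\le d).$$
Attach a function on $2^V$ to each cell and connector as follows:
$$f_{\langle q\rangle}:=g_q\ \ (q\in Q),\qquad f_{c_t}:=u_t\ \ (0\le t\le d),$$
$$f_{e_0}:=g_q,\qquad f_{e_t}:=u_t\ \ (1\le t\le d),\qquad f_{e_{d+1}}:=g_{q'}.$$
On $\mathcal F$, let $f^h(C\cup X):=f_C(X)$, where $C$ is the control part. Outside $\mathcal F$, let $f^h:=0$. Then $|f^h|\le B:=(|V|+3)^2$.

**Squares in $\mathcal F$.** A square with both directions in $V$ has a fixed control part $C$, and its inequality holds because $f_C$ is submodular. No square in $\mathcal F$ has two control directions, because control parts have size two or three.

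A square with one control direction joins a cell $c$ to a connector $e\supset c$. Its inequality holds if $f_e-f_c$ is non-increasing on $[\mathrm{floor}(c),\mathrm{ceiling}(e)]$. The following table covers all such pairs.

| Pair $(c,e)$ | $f_e(X)-f_c(X)$ on $[\mathrm{floor}(c),\mathrm{ceiling}(e)]$ |
|---|---|
| $(\langle q\rangle,e_0)$ | $0$ |
| $(c_0,e_0)$ | $0$ |
| $(c_{t-1},e_t)$, $1\le t\le d$ | $-\lambda\,\mathbf 1[j_t\in X]$ |
| $(c_t,e_t)$, $1\le t\le d$ | $0$ |
| $(c_d,e_{d+1})$ | a constant |
| $(\langle q'\rangle,e_{d+1})$ | $0$ |

The second line holds because $X=A\cup(X\cap V_i)$ on $[A,A\cup V_i]$. In the fifth line, write $X=A'\cup X'$ with $X'\subseteq V_i$. The difference is
$$g_{q'}(A'\cup X')-g_q(A\cup X')+\lambda|X'|.$$
Here the terms in $h$ cancel by (3), and the indicator terms do not depend on $X'$. What remains is
$$-(|A'|+|X'|)^2+(|A|+|X'|)^2+\lambda|X'|=|A|^2-|A'|^2.$$
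The other lines follow directly from the definitions. Since $\lambda\ge0$, all the differences are non-increasing.

**The capacities.** By Lemma 3.2, $\hat f^h:=f^h-4B\pi$ is submodular on $2^U$. Its absolute value is at most $B':=B(1+4m|U|^2)$. Its values at $\emptyset$ and $U$ do not depend on $h$, since these sets are outside $\mathcal F$. Write $f^0$ and $\hat f^0$ for the functions of the admissible solution $h=0$, and put
$$L:=2B'+1,\qquad D:=\hat f^0(U)-\hat f^0(\emptyset)+L|U|,\qquad v^h(S):=\frac{\hat f^h(S)-\hat f^0(\emptyset)+L|S|}{D}.$$
The numerator is submodular and strictly increasing. Hence $D$ is a positive integer bounded by $\sigma^{O(1)}$, and $v^h$ is a submodular capacity. The values of $v^0$ are multiples of $1/D$ and are computable in polynomial time. Moreover,
$$D\,(v^h-v^0)=f^h-f^0.\tag{8}$$

**The assessed events.** Call $(a,P,P')$ a *channel* if $P\subseteq P'\subseteq U\setminus\{a\}$, the sets $S$ and $S+a$ belong to $\mathcal F$ for all $S\in[P,P']$, and $f^0(S+a)-f^0(S)$ is constant there. The marginal value of $a$ under $v^0$ is then constant there too. For each identity we select the following channels.

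1. Take a pair $(c,e)$ from the table and let $a$ be the element of $e\setminus c$. For the three pairs $(\langle q\rangle,e_0)$, $(c_0,e_0)$ and $(c_0,e_1)$, use the interval $[c\cup A,\ c\cup A\cup V_i]$. For all other pairs, use $[c\cup A',\ c\cup A'\cup V_i]$. For each pair $(c_{t-1},e_t)$, split the interval into the two halves on which $j_t$ is present or absent. By the table, these are channels.
2. For each $a\in\{i,y,y'\}$, use $[e_1,\ e_1\cup(V\setminus\{a\})]$. This is a channel because $u_1$ does not depend on $a$.

Let $\mathcal P$ contain $P$, $P+a$, $P'$ and $P'+a$ for each selected channel. It has $O(Jn)$ members.

**Proof of (a).** Each selected interval fixes at most one guard, and $a$ is never a guard. Hence no member of $\mathcal P$ contains exactly two guards. The value $f_C(X)$ depends on $h$ only through one value of $h$ at a set with the same guards as $X$, because $G\subseteq V_i$. Admissibility therefore gives $f^h=f^0$ on $\mathcal P$. We also have $(f^h-f^0)(S(q,X))=h_q(X)$. Both claims now follow from (8).

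**Proof of (b).** Put $\bar h:=D(v-v^0)$, so that $h_q(X)=\bar h(\langle q\rangle\cup X)$. At a gate $q$ we have $\Delta_{yy'}v^0(\langle q\rangle\cup X)=0$, so submodularity of $v$ gives (4).

Next, fix an identity and $X\subseteq V_i$. Start at $\langle q\rangle\cup A\cup X$ and move the control part through $e_0,c_0,e_1$. With control part $e_1$, change $A$ into $A'$ one element at a time. Then move the control part through
$$c_1,e_2,c_2,\dots,e_d,c_d,e_{d+1},\langle q'\rangle.$$
This walk ends at $\langle q'\rangle\cup A'\cup X$ and has at most $2(d+2)+3=2n+13$ steps. Each step joins $S$ and $S+a$ for a selected channel $(a,P,P')$ with $S\in[P,P']$. By Lemma 3.1, applied to $Dv$ and $Dv^0$, each step changes $\bar h$ by at most $2\varepsilon$. Hence (3) holds up to $(4n+26)\varepsilon\le30n\varepsilon$. □

## B A Polynomial-Space Algorithm for Proposition 4.4(a)

We use the multiplicative weights method (see Arora et al. (2012)) and recompute the iterates instead of storing them.

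Fix $v(\emptyset)=0$ and $v(\Omega)=1$, and let the other values of $v$ range over $[0,1]$. Define $\rho_v$ on this box by (1). Write each monotonicity inequality $v(S)\le v(S+a)$, each square inequality and each comparison as $\varphi_k(v)\le0$, where $\varphi_k$ is half the difference of its two sides. The functions $\varphi_k$ are affine, and $|\varphi_k|\le1$ on the box because payoffs lie in $[-1,1]$. Their number is at most $2^b$ for an integer $b=O(M+\log(K+1))$. Put
$$\theta:=\frac1{20M^2N},\qquad R:=b/\theta^2.$$

In round $t=1,\dots,R$, use the weights
$$w_k^t:=\prod_{t'<t}\big(1+\theta\varphi_k(v^{(t')})\big).$$
Let $v^{(t)}$ minimize $\sum_kw_k^t\varphi_k(v)$ over the box, by setting a free coordinate to 1 if its coefficient is negative and to 0 otherwise. If the minimum is positive in some round, then $\mathcal R(\mathcal E)=\emptyset$ and we reject. Otherwise we accept.

Suppose that we accept. The total weight then never increases, so $w_k^{R+1}\le2^b$ for every $k$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, the average $\bar v$ of the iterates satisfies
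$$\varphi_k(\bar v)\le\theta+\frac{b}{\theta R}=2\theta.$$
Thus $\bar v$ violates each original inequality by at most $4\theta$.

The capacity $u(S):=1-(1-|S|/M)^2$ has slack at least $1/M^2$ in every monotonicity and square inequality. With $\alpha:=4\theta M^2\le1$, the function $v:=(1-\alpha)\bar v+\alpha u$ is therefore a submodular capacity. It violates each comparison by at most $4\theta+2\alpha\le1/N$. Hence $\mathcal R(\mathcal E,1/N)\ne\emptyset$, and the algorithm is correct under the promise.

It remains to bound the space. The iterates have entries in $\{0,1\}$, so the weights in each round are rationals with a common denominator of polynomial length. One entry of $v^{(t)}$ is found by running through the constraints, accumulating its coefficient, and recursively computing the entries of earlier iterates that the weights require. Each call stores polynomially many bits, and the depth of the recursion is at most $R$, which is polynomial. The test in each round is evaluated in the same way. □
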